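# DENSE PACKINGS OF NEIGHBORHOODS OF GREAT SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider disjoint $\delta$-neighborhoods of great $(k-1)$-spheres on the unit sphere in $R^{k+d}$, where $k\le d$ and $\delta\to0$. Their greatest density is compared with the density $\Delta_d$ of the best packing of equal balls in $R^d$. We show that (1) its lower limit is at least $\Delta_d$ whenever $d$ is a proper multiple of the Hurwitz-Radon dimension $h(k)$, even if the sphere has no Hopf fibration, (2) for $d=24$ it tends to the density of the Leech lattice if and only if $k\le8$ and (3) for $d=8$ and $k=1,2,3,4,8$ it tends to the density of $E_8$. The cases $d=8$, $k=5,6,7$ remain open. For fixed $k$, a lower bound within a polynomial factor of $\Delta_d$ is also given for all $d\ge k$.

*Key words and phrases:* Beta distribution, great sphere, packing density, Hurwitz-Radon theorem, Leech lattice.

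## 1. Introduction

Let $S$ be the unit sphere in $R^n$. A $k$-dimensional linear subspace, or *$k$-space*, $H$ meets $S$ in a *great sphere* of codimension $d=n-k$. If $\theta$ is the angle between $H$ and a uniformly distributed point of $S$, then $\sin^2\theta$ has the distribution Beta $(d/2,k/2)$ (e.g., Frankl and Maehara (1990)). Hence the open neighborhood of $H\cap S$ of angular radius $\delta$ occupies the fraction

$$p(\delta)=(1+o(1))\beta(k,d)\delta^d,\qquad \beta(k,d)=2/\{dB(d/2,k/2)\},\tag{1.1}$$

of $S$ as $\delta\to0$. Frankl and Maehara give the exact value $(\sin\delta)^{n-2}$ for great circles, and a packing theorem for caps. We ask how densely the neighborhoods of great spheres can be packed.

Two such neighborhoods are disjoint if and only if the least angle between their $k$-spaces is at least $2\delta$. We assume $k\le d$, since otherwise any two of them meet. Let $N(\delta)$ be the greatest number of disjoint neighborhoods, and put

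$$D_-(k,d)=\liminf_{\delta\to0}N(\delta)p(\delta),\qquad D_+(k,d)=\limsup_{\delta\to0}N(\delta)p(\delta).$$

The cross-section of a thin neighborhood is a $d$-ball. So these numbers should be compared with $\Delta_d$, the greatest density of a packing of equal balls in $R^d$.

The sphere has a *Hopf fibration* by parallel great spheres when $k=1,2,4$ and $k$ divides $d$, and when $k=d=8$. Lifting a packing from the base then gives $D_-(k,d)\ge\Delta_d$. In no other case can even an open subset of $S$ be fibred by parallel great spheres (see Gluck *et al.* (1987)). The greedy argument used for caps yields only the order $\delta^{-(d-k+1)}$ for $N(\delta)$, which means density zero when $k\ge2$.

It turns out that a Hopf fibration is not needed. Define the *Hurwitz-Radon dimension* $h(k)$ by

$$h(1),\ldots,h(8)=1,2,4,4,8,8,8,8,\qquad h(k+8)=16h(k).$$

The Hurwitz-Radon theorem (e.g., Shapiro (2000)) says that there is a linear map $W$ from $R^d$ to the $d\times k$ matrices with

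$$|W(u)x|=|u||x|\qquad(u\in R^d,\ x\in R^k)\tag{1.2}$$

if and only if $h(k)$ divides $d$.

**THEOREM 1.1.** *If $d=mh(k)$ for an integer $m\ge2$, then $D_-(k,d)\ge\Delta_d$.*

**THEOREM 1.2.** (1) *If $k\le8$, then $D_-(k,24)=D_+(k,24)=\pi^{12}/12!$.*

(2) *If $9\le k\le24$, then $0<D_-(k,24)\le D_+(k,24)<\pi^{12}/12!$.*

(3) *If $k=1,2,3,4$ or $8$, then $D_-(k,8)=D_+(k,8)=\pi^4/384$.*

For example, as $\alpha\to0$, the greatest number of 3-spaces in $R^{11}$ at mutual angles at least $\alpha$ is asymptotic to $(256\pi^4/945)\alpha^{-8}$. For 8-spaces in $R^{32}$ it is asymptotic to $(6\pi^{12}/15!)(2/\alpha)^{24}$. In neither case is there a Hopf fibration.

For related problems in flat space, see Bezdek and Kuperberg (1990) and W. Kusner (2014), who determined the packing density of infinite cylinders over a disc. Hopf lifts of packings to the 3-sphere are discussed by R. Kusner (2002). Packings of $k$-spaces under the least angle are also called Grassmannian codes for the spectral distance. Dhillon *et al.* (2008) give a simplex bound and numerical results for them, and Fickus *et al.* (2024) use the Hurwitz-Radon theorem to decide when that bound is attained for $n=2k$. These results concern boundedly many subspaces. We know of no earlier determination of the limiting density in a case without a Hopf fibration.

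## 2. The angle between two graphs

Let $a_m$ be the area of the unit sphere in $R^m$, and $\kappa_d$ the volume of the unit ball in $R^d$. Then $\beta(k,d)=\kappa_da_k/a_n$. Put $\sigma_d=2^d\Delta_d/\kappa_d$. As $s\to0$, the greatest number of points at mutual distances at least $s$ in a cube $Q\subset R^d$ of volume $|Q|$ is $(\sigma_d+o(1))|Q|s^{-d}$.

A family of $k$-spaces is *$s$-separated* if every unit vector of each member is at distance at least $s$ from every other member. For $s=\sin2\delta$, this says that the $\delta$-neighborhoods are disjoint. By (1.1), a family of $N$ such spaces has density

$$(1+o(1))2^{-d}\kappa_d\,\sigma,\qquad \sigma:=Ns^da_k/a_n.\tag{2.1}$$

For a $d\times k$ matrix $M$, let $H(M)=\{(x,Mx):x\in R^k\}$ be its graph. The orthogonal complement of $H(M)$ consists of the vectors $(-M^Ty,y)$. Hence, for a unit vector $x$, the unit vector of $H(M')$ in the direction $(x,M'x)$ is at distance

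$$\frac{|(I+MM^T)^{-1/2}(M'-M)x|}{(1+|M'x|^2)^{1/2}}\tag{2.2}$$

from $H(M)$. Norms and distances of matrices will refer to the operator norm.

The following construction is borrowed from the theory of space-time codes (e.g., Elia *et al.* (2006)).

**THEOREM 2.1.** *$D_-(k,d)>0$ for all $k\le d$.*

**PROOF.** There is a central division algebra of degree $d$ over the rationals which splits over $R$, for instance the one with local invariants $1/d$ and $-1/d$ at two primes and zero elsewhere. An order in it is a full lattice of real $d\times d$ matrices whose nonzero members have nonzero integer determinants.

For large $T$, this lattice has at least $cT^{d^2}$ members of norm at most $T$, where $c>0$. The difference of two of them has least singular value at least $(2T)^{1-d}$. Divide them by $T$ and keep the first $k$ columns. By (2.2), the resulting graphs are $s$-separated for $s=(2T)^{-d}$. Their number is at least a positive constant times $s^{-d}$. □

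## 3. A shearing lemma

In this section, let $d=mh(k)$ with $m\ge2$. Write $R^d=E\oplus E'$, where $E,E'$ are nonzero coordinate subspaces whose dimensions are multiples of $h(k)$. Taking a direct sum, we can choose $W$ in (1.2) so that $W(u)$ maps into $E$ for $u\in E$, and into $E'$ for $u\in E'$.

The graphs $H(W(u))$ fill almost all of $R^n$; this family appears, for example, in Ovsienko and Tabachnikov (2013). In general they are not parallel, because of the matrix factor in (2.2). We remove the effect of that factor by cutting the family into small pieces and moving them. The motion is the familiar approximation of a shear by sliding slabs.

Cubes will be closed, with edges parallel to the axes. Let $g$ be an invertible $d\times d$ matrix. A set of $d\times k$ matrices is *$(g,s)$-separated* if

$$|g(M-M')x|\ge s$$

for any two members $M\ne M'$ and all unit vectors $x$. Call $g$ *admissible* if, for every cube $Q$, every $\eta>0$ and all sufficiently small $s$, there is a $(g,s)$-separated set of at least

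$$(1-\eta)\sigma_d|\det g||Q|s^{-d}$$

matrices, each within distance $\eta$ of $W(Q)$.

**LEMMA 3.1.** *Every $g$ with positive determinant is admissible.*

**PROOF.** By (1.2), $W$ takes points at mutual distances at least $s$ to an $(I,s)$-separated set. Hence $I$ is admissible. Rescaling $s$, so is every positive multiple of $I$.

Suppose that $g$ is admissible. Let $t$ be a *shear*, that is, a matrix such that $t-I$ vanishes on $E$ and maps $E'$ into $E$. We show that $gt$ is admissible.

Fix $Q$ and a small $\varepsilon>0$. Cut $Q$ into equal cubes of side $b<\varepsilon$ with centers $u_j$, and let $Q_j$ be the concentric cubes of side $(1-\varepsilon)b$. For small $s$, choose a $(g,s)$-separated set $X_j$ within distance $\varepsilon b/3$ of $W(Q_j)$, having at least $(1-\varepsilon)\sigma_d|\det g||Q_j|s^{-d}$ members. Its translate

$$Y_j=X_j+(t-I)W(u_j)$$

is also $(g,s)$-separated.

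Let $j\ne l$. The difference between a member of $Y_j$ and a member of $Y_l$ is within distance $2\varepsilon b/3$ of a matrix

$$Z=W(u-u')+(t-I)W(u_j-u_l),\qquad u\in Q_j,\ u'\in Q_l.$$

Let $x$ be a unit vector. If $u_j-u_l\in E$, then the second term vanishes, and $|Zx|=|u-u'|\ge\varepsilon b$. Otherwise, the $E'$-component $z$ of $u-u'$ has length at least $\varepsilon b$. The second term maps into $E$, so the $E'$-component of $Zx$ is $W(z)x$, and again $|Zx|\ge\varepsilon b$. Thus in both cases

$$|(M-M')x|\ge\varepsilon b/3\qquad(M\in Y_j,\ M'\in Y_l).$$

This bound does not depend on $s$. Hence, for small $s$, the disjoint union $Y$ of the $Y_j$ is $(g,s)$-separated, and $t^{-1}Y$ is $(gt,s)$-separated. Since $\det t=1$, it has at least $(1-\varepsilon)^{d+1}\sigma_d|\det gt||Q|s^{-d}$ members. Since

$$W(u)+(t-I)W(u_j)=tW(u)+(t-I)W(u_j-u),$$

it lies within distance $O(\varepsilon)$ of $W(Q)$. Therefore $gt$ is admissible.

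The same holds with $E$ and $E'$ interchanged. Let $e_{pq}$ denote the matrix units. If the indices $p,q$ belong to different summands, then $I+\lambda e_{pq}$ is a shear of one of these two kinds. If $p\ne q$ belong to the same summand, it is the commutator of $I+\lambda e_{pr}$ and $I+e_{rq}$, with $r$ in the other summand. So every matrix of determinant one is a product of shears, and the lemma follows. □

## 4. Packings as dense as a ball packing

**THEOREM 4.1.** *Suppose that $d=mh(k)$ with $m\ge2$, or that $k=d\in\{1,2,4,8\}$. Fix $U>0$. As $s\to0$, there are at least*

$$(\sigma_d-o(1))s^{-d}\int_{|u|<U}(1+|u|^2)^{-n/2}du$$

*matrices of norm at most $U$ whose graphs are $s$-separated.*

**PROOF.** For $u\in R^d$, put

$$g_u=(1+|u|^2)^{-1/2}\{I+W(u)W(u)^T\}^{-1/2}.$$

By (1.2), $W(u)W(u)^T$ has $k$ eigenvalues $|u|^2$, and the others are zero. Hence

$$\det g_u=(1+|u|^2)^{-n/2}.$$

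In the first case $g_u$ is admissible by Lemma 3.1. If $k=d$, it is a positive multiple of $I$, and is admissible directly by (1.2).

Fix $\eta>0$. Choose finitely many disjoint cubes $Q_j$ in the ball $|u|<U$, with centers $u_j$, such that

$$\sum_j|Q_j|\det g_{u_j}\ge(1-\eta)\int_{|u|<U}\det g_u\,du.$$

By uniform continuity, we may take the cubes and a number $\varepsilon>0$ so small that (2.2) is at least

$$(1-\eta)|g_{u_j}(M'-M)x|$$

whenever $M,M'$ are within distance $\varepsilon$ of $W(Q_j)$. We also require that all these matrices have norm at most $U$, and that any two cubes are at least $3\varepsilon$ apart.

For each $j$, admissibility gives a $(g_{u_j},s/(1-\eta))$-separated set within distance $\varepsilon$ of $W(Q_j)$, with at least $(1-\eta)^{d+1}\sigma_d|Q_j|s^{-d}\det g_{u_j}$ members. The graphs of its members are $s$-separated. If $M,M'$ come from different cubes, then $|(M-M')x|\ge\varepsilon$ by (1.2). In that case (2.2) is at least $\varepsilon/(1+U^2)$, which exceeds $s$ for small $s$. Adding over $j$ and letting $\eta\to0$ gives the theorem. □

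**PROOF OF THEOREM 1.1.** The substitution $X=1/(1+|u|^2)$ gives

$$\int_{R^d}(1+|u|^2)^{-n/2}du=\frac{a_d}{2}\int_0^1X^{k/2-1}(1-X)^{d/2-1}dX=\frac{a_n}{a_k}.\tag{4.1}$$

Let $U\to\infty$ in Theorem 4.1. By (2.1), $D_-(k,d)\ge2^{-d}\kappa_d\sigma_d=\Delta_d$. □

The same conclusion follows for $k=d\in\{1,2,4,8\}$.

## 5. The other codimensions

**THEOREM 5.1.** *For each $k$ there is a constant $c_k>0$ such that*

$$D_-(k,d)\ge c_k\,d^{-(k+h(k)-1)/2}\Delta_d\qquad\text{for all } d\ge k.$$

Thus, for great circles, the lower limit is at least $c_2d^{-3/2}\Delta_d$ on spheres of even dimension as well.

**PROOF.** By Section 4 and Theorem 2.1, we may suppose $k\ge2$ and $d\ge k+2h(k)$. Write $d=d_0+d_1$, where $k\le d_0<k+h(k)$ and $d_1$ is a proper multiple of $h(k)$. Define $U$ by

$$1+U^2=2(k+d_1)/k\le d.$$

If $X$ has the distribution Beta $(k/2,d_1/2)$, then the Paley-Zygmund inequality gives

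$$\Pr\{X>1/(1+U^2)\}=\Pr(X>\mathrm EX/2)\ge\frac{(\mathrm EX)^2}{4\mathrm EX^2}\ge\frac{k}{4(k+2)}\ge\frac18.$$

So in codimension $d_1$, the ball $|u|<U$ carries at least $1/8$ of the integral (4.1).

By Theorem 2.1, there are at least $c(s\sqrt d)^{-d_0}$ $k$-spaces $H_i$ in $R^{k+d_0}$ which are $s\sqrt d$-separated, where $c>0$ depends only on $k$. In each $H_i\oplus R^{d_1}$, take the graphs over $H_i$ given by Theorem 4.1. A unit vector in one of these graphs has an $H_i$-component of length at least $d^{-1/2}$. Hence its distance from $H_j\oplus R^{d_1}$ is at least $s$ for $j\ne i$, and the whole family is $s$-separated.

For $k\ge2$, $\beta(k,d)=\Gamma((k+d)/2)/\{\Gamma(k/2)\Gamma(d/2+1)\}$ is nondecreasing in $d$. Therefore, by (1.1),

$$D_-(k,d)\ge c(2\sqrt d)^{-d_0}\Delta_{d_1}/8.$$

It remains to compare $\Delta_{d_1}$ with $\Delta_d$. Points of $R^m$ at mutual distances at least 1, lying in a slab of thickness $m^{-1/2}$, project to points of $R^{m-1}$ at mutual distances at least $(1-1/m)^{1/2}$. Averaging over parallel slabs gives $\sigma_{m-1}\ge(em)^{-1/2}\sigma_m$. Since $\kappa_{m-1}/\kappa_m\ge\{m/(2\pi)\}^{1/2}$, we have $\Delta_{m-1}\ge\Delta_m/3$. Hence $\Delta_{d_1}\ge3^{-d_0}\Delta_d$. □

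## 6. Cohn-Elkies bound

We adapt the method of Cohn and Elkies (2003), keeping the terms that measure the loss in their inequality. A radial function will also be written as a function of the radius. Let $f$ be a real radial Schwartz function on $R^d$ such that

$$\hat f\ge0,\qquad \hat f(0)=\int f>0,\qquad f(r)\le0\quad(r\ge1).\tag{6.1}$$

Let $H_1,\ldots,H_N$ be $s$-separated $k$-spaces, with orthogonal projections $P_i$. The number $\sigma$ in (2.1) stays bounded as $s\to0$, since a density is at most one. For a unit vector $w\in H_i$, put

$$r_{ij}(w)=|w-P_jw|/s.$$

We regard $r_{ij}$ as a random variable, with $w$ uniformly distributed on $H_i\cap S$. Thus $r_{ii}=0$, and $r_{ij}\ge1$ for $i\ne j$.

If $r_{ij}(w)\le r$, then $H_j\cap S$ has a point within distance $\sqrt2rs$ of $w$. Such points for different $j$ are at least $s$ apart. Comparing volumes in $R^n$, we get

$$\#\{j:r_{ij}(w)\le r\}\le(3r+1)^n.\tag{6.2}$$

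**LEMMA 6.1.** *As $s\to0$, uniformly over all $s$-separated families,*

$$\sigma\hat f(0)+\frac1N\sum_{i\ne j}\mathrm E|f(r_{ij})|\le f(0)+o(1).$$

**PROOF.** An even Schwartz function of one variable defines a radial Schwartz function in every dimension. So there is a radial Schwartz function $F$ on $R^{n-1}$ with $\hat F(\xi)=\hat f(|\xi|)\ge0$. Restricting $\hat F$ to $R^d$ shows that

$$f(r)=\int_{R^{k-1}}F\big((r^2+|z|^2)^{1/2}\big)dz.\tag{6.3}$$

Fix $L>0$. Let $\phi_L(t)$ be the fraction of a ball of radius $L$ in $R^{n-1}$ covered by its translate through distance $t$. Define $f_L$ by (6.3) with $F\phi_L$ in place of $F$. Since $1-\phi_L(t)=O(t/L)$ and $F$ decreases rapidly,

$$|f_L(r)-f(r)|\le CL^{-1}(1+r)^{-n-1},\tag{6.4}$$

with $C$ independent of $L$ and $r$.

For $v\in S$, let $A(v)=\{x\in S:|x-v|\le Ls\}$, let $a$ be its area, and let $\pi_v$ be the projection on the hyperplane $v^\perp$. For $x,y\in S$, put

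$$K(x,y)=\frac1a\int_S1_{A(v)}(x)1_{A(v)}(y)F(|\pi_vx-\pi_vy|/s)\,dv.$$

Each integrand is a positive semidefinite kernel, because $\hat F\ge0$. Hence so is $K$. Also, $K$ is rotation invariant and vanishes for $|x-y|>2Ls$. After magnification by $1/s$ the caps $A(v)$ tend to flat balls, so that

$$K(x,y)=(F\phi_L)(|x-y|/s)+o(1)$$

uniformly. Consequently, for a unit vector $w\in H_i$,

$$\int_{H_j\cap S}K(w,y)dy=s^{k-1}\{f_L(r_{ij}(w))+o(1)\},$$

$$\int_SK(w,y)dy=s^{n-1}\{\hat f_L(0)+o(1)\}.$$

The errors are uniform, and the first one is zero when $r_{ij}(w)>2L$.

Let $\mu$ be the average of the uniform distributions on the $H_i\cap S$, and $\mu_0$ the uniform distribution on $S$. Apply positive semidefiniteness to $\mu-\mu_0$. Since $\int K(x,y)d\mu_0(y)$ does not depend on $x$, we obtain

$$\iint K\,d\mu\,d\mu\ge\iint K\,d\mu_0\,d\mu_0.$$

Multiplying by $Na_ks^{1-k}$ and using (6.2) to add the errors,

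$$\frac1N\sum_{i,j}\mathrm Ef_L(r_{ij})\ge\sigma\hat f_L(0)-o(1).$$

By (6.2) and (6.4), replacing $f_L$ by $f$ changes each side by $O(1/L)$, uniformly in $s$. Since $L$ is arbitrary and $f(r_{ij})\le0$ for $i\ne j$, the lemma follows. □

Together with (2.1), this gives the following.

**COROLLARY 6.1.** *If $f$ satisfies* (6.1), *then $D_+(k,d)\le2^{-d}\kappa_df(0)/\hat f(0)$.*

## 7. Hurwitz-Radon obstruction

The *spread* of a quadratic form is the difference between its largest and smallest eigenvalues. The spread of a pair $H_i,H_j$ is that of the form $r_{ij}^2$ on $H_i$. We first show that a pair of appreciable spread causes a loss in Lemma 6.1, even if its great spheres are close only along a very small part.

**LEMMA 7.1.** *Let $\psi\ge0$ be continuous on $[1,\infty)$ and vanish on no interval. Let $b\ge1$ and $\varepsilon>0$, and let $w$ be uniformly distributed on the unit sphere in $R^k$. There is a constant $c>0$ such that*

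$$\mathrm E\psi(q(w))\ge c\Pr(q(w)\le b)$$

*for every quadratic form $q$ with eigenvalues at least $1$ and spread at least $\varepsilon$.*

**PROOF.** Otherwise there is a sequence of forms $q=\sum\lambda_jw_j^2$, $\lambda_1\le\cdots\le\lambda_k$, for which the probability is positive and the ratio of the expectation to it tends to zero. Then $\lambda_1\le b$. Passing to a subsequence, suppose that $\lambda_1,\ldots,\lambda_m$ converge, with limiting form $q_*$ on $R^m$, and that the other eigenvalues tend to infinity.

If $m=k$, then the values of $q_*$ on the unit sphere fill an interval. Hence $\mathrm E\psi(q)\to\mathrm E\psi(q_*)>0$, a contradiction.

If $m<k$, write $w=((1-|z|^2)^{1/2}u,z)$. Here $u$ is uniform on the unit sphere in $R^m$, and $z\in R^{k-m}$ is independent of $u$, with density $C(1-|z|^2)^{m/2-1}$ on the unit ball. Substitute $y_j=\lambda_j^{1/2}z_j$ for $j>m$, and put $\Lambda=\prod_{j>m}\lambda_j^{1/2}$. Then

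$$\Lambda\Pr(q\le b)\le\Lambda\Pr(|y|^2\le b)=O(1).$$

On the other hand, by Fatou's lemma,

$$\liminf\Lambda\,\mathrm E\psi(q)\ge C\int_{R^{k-m}}\mathrm E\psi(q_*(u)+|y|^2)\,dy>0.$$

This is again a contradiction. □

Recall that for subspaces of equal dimension, $\max_wr_{ij}(w)=\|P_i-P_j\|/s$.

**LEMMA 7.2.** *Suppose that $h(k)$ does not divide $d$. For each $r\ge1$ there is an $\varepsilon>0$ with the following property. If $s<\varepsilon$, and $H_1,\ldots,H_m$ are $s$-separated $k$-spaces such that $\|P_j-P_1\|\le rs$ for all $j$ and every pair has spread less than $\varepsilon$, then $m\le(2r+1)^{d-1}$.*

**PROOF.** Otherwise there are such families with $\varepsilon\to0$ and a fixed $m>(2r+1)^{d-1}$. After a rotation, $H_j=H(sM_j)$, where $M_1=0$ and $\|M_j\|\le r+o(1)$. Along a subsequence, $M_j\to A_j$. By (2.2), for $j\ne l$ the length $|(A_j-A_l)x|$ is at least 1 and does not depend on the unit vector $x$.

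Since $A_1=0$, polarization shows that $\langle A_jx,A_lx\rangle$ does not depend on the unit vector $x$ either. Hence, on the span $V$ of the $A_j$, the operator norm is Euclidean and $|Ax|=\|A\||x|$. In particular $\dim V\le d$. Equality would give a map satisfying (1.2), contrary to the Hurwitz-Radon theorem.

So the $A_j$ are points at mutual distances at least 1 in a ball of radius $r$ and dimension at most $d-1$. There are at most $(2r+1)^{d-1}$ such points, a contradiction. □

**THEOREM 7.1.** *Suppose that $f$ satisfies* (6.1) *and vanishes on no interval in $[1,\infty)$. If $h(k)$ does not divide $d$, then*

$$D_+(k,d)<2^{-d}\kappa_df(0)/\hat f(0).$$

**PROOF.** Suppose that equality holds in Corollary 6.1. Then there are $s$-separated families with $s\to0$ and $\sigma\to\sigma_*:=f(0)/\hat f(0)>0$. By Lemma 6.1,

$$\sum_{i\ne j}\mathrm E|f(r_{ij})|=o(N).\tag{7.1}$$

We estimate in two ways the mean number of neighbors

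$$\nu(r)=\frac1N\sum_{i,j}\Pr(r_{ij}\le r).$$

Fix $r\ge1$, and take $\varepsilon<1$ from Lemma 7.2 with $r+1$ in place of $r$. Call a pair *bad* if its spread is at least $\varepsilon$. By (7.1) and Lemma 7.1, with $\psi(t)=|f(\sqrt t)|$,

$$\sum_{(i,j)\ \mathrm{bad}}\Pr(r_{ij}\le2r+2)=o(N).\tag{7.2}$$

Let $B_i=\{j:\|P_i-P_j\|\le(r+1)s\}$. By (6.2), $|B_i|\le(3r+4)^n$. A bad pair $j,l$ contained in some $B_i$ contributes 1 to (7.2). It lies in at most $(3r+4)^n$ of the sets $B_i$, since then $i\in B_j$. Hence all but $o(N)$ of the $B_i$ contain no bad pair, and these have at most $(2r+3)^{d-1}$ members by Lemma 7.2.

If $(i,j)$ is not bad and $\Pr(r_{ij}\le r)>0$, then $j\in B_i$. The bad pairs contribute $o(1)$ to $\nu(r)$, by (7.2). Therefore

$$\nu(r)\le(2r+3)^{d-1}+o(1).\tag{7.3}$$

Next, let $v$ be uniformly distributed on $S$, and let $T_i$ be the event $|v-P_iv|\le rs/3$. These events have a common probability $p$, and $Np\to\sigma_*\kappa_d(r/3)^d$ by (1.1). The point $w=P_iv/|P_iv|$ is uniform on $H_i\cap S$ and independent of $T_i$. On $T_i\cap T_j$ we have $|v-w|\le\sqrt2rs/3$, and hence $r_{ij}(w)\le r$. By the Cauchy-Schwarz inequality,

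$$(Np)^2\le\sum_{i,j}\Pr(T_i\cap T_j)\le Np\,\nu(r).$$

Thus $\nu(r)\ge\sigma_*\kappa_d(r/3)^d-o(1)$. This contradicts (7.3) when $r$ is large. □

**PROOF OF THEOREM 1.2.** For $d=8$ and $d=24$, Viazovska (2017) and Cohn *et al.* (2017) constructed functions which, after rescaling, satisfy (6.1) and

$$2^{-d}\kappa_df(0)/\hat f(0)=\Delta_d,\qquad \Delta_8=\pi^4/384,\quad \Delta_{24}=\pi^{12}/12!.$$

Hence $D_+(k,d)\le\Delta_d$ in these codimensions, by Corollary 6.1. Now 24 is a proper multiple of $h(k)$ for $k\le8$, and 8 is one for $k\le4$. So Theorem 1.1 and the case $k=d=8$ of Section 4 give (1) and (3).

For $d=24$, the only zeros of the function of Cohn *et al.* in $[1,\infty)$ are the numbers $(j/2)^{1/2}$, $j=2,3,\ldots$. If $k\ge9$, then $h(k)$ is a multiple of 16 and does not divide 24. Thus Theorems 2.1 and 7.1 give (2). □

*Remark.* The proof of (2) uses compactness and gives no numerical value for the gap. The cases $d=8$, $k=5,6,7$ are not decided here. There $d=h(k)$, so that Theorem 7.1 does not apply, and $R^d$ has no splitting of the kind used in Lemma 3.1.
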